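# Conditioning as a Limit: A Sharp Spectral Criterion in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to condition on $Y=y$ is to weight the joint law by proximity to $y$ and let the tolerance vanish. Gaussian mollification, approximate Bayesian computation, nearest neighbors, and distance-based softmax attention all follow this recipe, and in finite dimensions the limit is correct. We determine exactly when it is correct for a Gaussian observation in a Hilbert space: the number of covariance eigenvalues per dyadic interval must be bounded. The same condition characterizes the Gaussian measures that satisfy Lebesgue's density theorem, closing the gap between a counterexample of Preiss and a sufficient condition of Tišer. The condition fails for Brownian motion and Matérn fields. For example, when the variance of a Brownian path is inferred in this way, the limiting posterior concentrates at half the true value. The proofs rest on a dimension-independent stability law, obtained by continuing the softmax temperature to complex values. Finally, we show that adding white noise to the query makes one softmax head consistent for every joint law.

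## 1 Introduction

Amortized inference seeks one map that takes a joint law of $(X,Y)$ and an observation $y$ to the conditional law of $X$. Tsimpos, Calvello, Belhadji, and Nelsen [1] prove that neural operators approximate this map on compact sets of finite-dimensional densities with marginals bounded below. They also identify the limit of Gaussian mollifications as the only candidate for a continuous extension [1, Sec. 4.2]. Smoothing in $x$ does not affect weak limits, and without it their formula reads

$$
\lim_{\beta\to\infty}\ \frac{\mathbb E\big[\mathbf 1\{X\in\cdot\}\,e^{-\beta\|y-Y\|^2/2}\big]}{\mathbb E\big[e^{-\beta\|y-Y\|^2/2}\big]}. \tag{1}
$$

They leave three directions open: high dimensions, sample access, and measures without densities. The ratio in (1) makes sense in all three settings, and on an empirical measure it is a softmax attention head. We ask whether its limit is still the conditional law when the observation is a function, as is usual in operator learning. For Gaussian observations we give a complete answer.

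**Contributions.**

- **A necessary and sufficient condition.** Let $M$ be the supremum of the number of covariance eigenvalues of $Y$ in a dyadic interval. Formula (1) recovers every conditional if and only if $M<\infty$. So does conditioning on shrinking balls.
- **Failure for standard models.** Wiener measure on $L^2(0,1)$ has closed sets of almost full measure whose density is zero almost everywhere. In a basic hierarchical model we compute the incorrect limit explicitly.
- **A sharp stability law.** The associated maximal operators have $L^p$ norm $e^{\Theta(M)}$ as $M$ grows, for $1<p<\infty$, in finite and infinite dimensions alike.
- **Conditioning from samples.** Both the positive and the negative results pass to nearest neighbors and softmax attention. A randomized head is consistent for all Borel laws.

**Significance and related work.** The criterion shows that a common method of conditioning can be valid on every finite discretization and still be wrong in function space.

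*Differentiation of Gaussian measures.* In $\mathbb R^d$, conditional laws are limits of ball averages [2]. Preiss [3] constructed a Gaussian measure on Hilbert space for which the density theorem fails. Preiss, Riss, and Tišer [4] made the failure uniform in the center for certain slowly decaying spectra. On the positive side, Preiss and Tišer [5] obtained convergence in measure for rapidly decaying spectra. Tišer [6] proved almost everywhere differentiation in $L^p$, $p>1$, when $\lambda_{i+1}\le i^{-\alpha}\lambda_i$ with $\alpha>5/2$. To our knowledge, no characterization was known, and both the Wiener case and the almost everywhere statement for $\lambda_i=2^{-i}$ were open.

*Maximal inequalities.* Stein's bound for Euclidean balls is independent of dimension [7], whereas for the standard Gaussian measure the constants grow exponentially [8]. Our stability law identifies the quantity behind this growth. We use Stein's semigroup theory [9] and the bootstrap of Nagel, Stein, and Wainger [10], in a form due to Carbery [11].

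*Local averaging and attention.* The link between attention and kernel conditional estimation is known [12]. The consistency of nearest neighbors in metric spaces is tied to differentiation, and Preiss's example shows that it can fail [13]. Other rules are universally consistent in separable metric spaces [14, 15]. Our counterexamples exploit the fact that a close match to a typical point need not be typical. Related effects appear as type selection in lossy compression [16] and as hubness in data analysis [17].

**Organization.** Section 2 defines the operators. Section 3 states the main results, and Section 4 states the estimates behind them. Section 5 discusses open questions. The appendices contain all proofs.

## 2 Formulation

Let $D$ be a Polish space and $H\ne\{0\}$ a real separable Hilbert space. For a Borel probability measure $\mu$ on $D\times H$, let $\kappa_\mu(y)$ be the conditional law of $X$ given $Y=y$. Write $\mathsf B(y,r)$ for a closed ball and $\rightsquigarrow$ for weak convergence.

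Throughout, $\nu$ is a centered Gaussian measure on $H$ with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Every Gaussian measure other than a point mass has this form after translation and restriction to its support. Define the *octaves* and the *octave multiplicity* by

$$
I_j=\{i: 2^{-j-1}<\lambda_i\le 2^{-j}\},\qquad M_j=|I_j|,\qquad M=\sup_{j\in\mathbb Z}M_j .
$$

Geometric spectra have $M<\infty$. Conversely, $M<\infty$ forces at least exponential decay.

### 2.1 The softmax conditioning operator

Let $\Psi_\beta(\mu,y)$ be the ratio in (1). It is weakly continuous in $(\mu,y)$. If $Y\sim\nu$ and $\phi$ is bounded and Borel, then $\int\phi\,d\Psi_\beta(\mu,y)=T_\beta f_\phi(y)$, where

$$
f_\phi(y)=\int\phi\,d\kappa_\mu(y),\qquad T_\beta f(y)=\frac{\int e^{-\beta\|y-y'\|^2/2}f(y')\,\nu(dy')}{\int e^{-\beta\|y-y'\|^2/2}\,\nu(dy')}. \tag{2}
$$

### 2.2 The ball conditioning operator

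Let $\Phi_r(\mu,y)$ be the law of $X$ given $Y\in\mathsf B(y,r)$. This is the target of approximate Bayesian computation with tolerance $r$. If $Y\sim\nu$, then $\int\phi\,d\Phi_r(\mu,y)=B_rf_\phi(y)$, where

$$
B_rf(y)=\frac1{\nu(\mathsf B(y,r))}\int_{\mathsf B(y,r)}f\,d\nu .
$$

## 3 Main results

The results of this section are proved in Appendix B, using the estimates of Section 4.

### 3.1 The spectral criterion

**Theorem 3.1 (Conditioning as a limit).** *The following are equivalent.*

1. *$M<\infty$.*
2. *For every $D$ and every $\mu$ with $Y\sim\nu$, we have $\Psi_\beta(\mu,y)\rightsquigarrow\kappa_\mu(y)$ as $\beta\to\infty$, for almost every $y$.*
3. *For every such $D$ and $\mu$, we have $\Phi_r(\mu,y)\rightsquigarrow\kappa_\mu(y)$ as $r\to0$, for almost every $y$.*
4. *For every $p>1$ and $f\in L^p(\nu)$, we have $B_rf\to f$ almost everywhere.*
5. *For every Borel set $A$, we have $B_r\mathbf 1_A\to\mathbf 1_A$ in measure.*

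*If $M<\infty$, statements 2 and 3 also hold whenever $Y$ has law $g\nu$ with $g\in L^p(\nu)$ for some $p>1$.*

A short calculation explains the criterion. Draw $Y\sim\nu$, and then draw a neighbor $Y'$ with the weights in (2). The $i$th standardized coordinate of $Y'$ has variance

$$
1-\frac{\beta\lambda_i}{(1+\beta\lambda_i)^2}.
$$

Thus neighbors lose energy in the modes with $\lambda_i\approx1/\beta$. If there are many such modes, the neighbors of a typical observation lie in a set of very small probability. The harder half of the theorem says that this is the only obstruction.

### 3.2 Incorrect limits

**Theorem 3.2 (Small sets of density one).** *Suppose that $M=\infty$, and let $\varepsilon>0$. There are an open set $A$ with $\nu(A)<\varepsilon$ and deterministic sequences $\beta_l\to\infty$, $r_l\to0$ such that*

$$
T_{\beta_l}\mathbf 1_A\to1\quad\text{and}\quad B_{r_l}\mathbf 1_A\to1\qquad\nu\text{-almost everywhere}.
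$$

*If $M_j/\log j\to\infty$ as $j\to\infty$, then $A$ can be chosen so that these are full limits as $\beta\to\infty$ and $r\to0$.*

The last hypothesis holds whenever $i^s\lambda_i$ has a positive finite limit for some $s>1$. Brownian motion has $s=2$. The Whittle–Matérn covariance $(I-\Delta)^{-\alpha}$ on the $d$-dimensional torus has $s=2\alpha/d$.

The same effect appears in an ordinary inference problem, the recovery of the amplitude of a random field.

**Theorem 3.3 (The wrong amplitude).** *Suppose that $i^s\lambda_i$ has a positive finite limit, with $s>1$. Let $Y=\sqrt X\,W$, where $W\sim\nu$ is independent of $X$ and the law of $X$ has support $[x_0,x_1]\subset(0,\infty)$. Almost surely, $\kappa_\mu(Y)=\delta_X$, whereas*

$$
\Psi_\beta(\mu,Y)\rightsquigarrow\delta_{X_*}\quad\text{and}\quad\Phi_r(\mu,Y)\rightsquigarrow\delta_{X_*},\qquad X_*=\max\{x_0,\,(1-1/s)X\}.
$$

For Brownian motion, both methods become certain that the variance is $X/2$, provided that the prior allows this value.

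### 3.3 Conditioning from samples

Let $(X_i,Y_i)_{i\le n}$ be independent samples from $\mu$, and put $d_i=\|y-Y_i\|$.

**Definition 3.4 (Local rule).** A *local rule* returns $\widehat\kappa_n(y)=\sum_iw_i\delta_{X_i}$, where the weights $w_i=w^{(n)}(d_i;(d_l)_{l\ne i})$ are nonnegative and almost surely sum to one. The Borel function $w^{(n)}$ is nonincreasing in its first argument and symmetric in the others. We require $\mathbb E\sum_iw_i\mathbf 1\{d_i>\delta\}\to0$ for almost every $y$ and every $\delta>0$. The rule is *diffuse* if also $\mathbb E\max_iw_i\to0$ for almost every $y$.

For the marginals in the next corollary, the $k$-nearest-neighbor rule is local if $k/n\to0$, and diffuse if also $k\to\infty$. Softmax weights $w_i\propto e^{-\beta_nd_i^2/2}$ are local for every schedule $\beta_n\to\infty$, and diffuse if also $\beta_n=O(\log n)$.

**Corollary 3.5 (Local rules).** *For almost every query $y$, the following limits hold weakly in probability.*

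1. *If $Y\sim\nu$ and $M<\infty$, every diffuse local rule converges to $\kappa_\mu(y)$.*
2. *Suppose that $M_j/\log j\to\infty$. Let $Y\sim\nu$ and $X=\mathbf 1_A(Y)$, with $A$ from the last part of Theorem 3.2. Every local rule converges to $\delta_1$, although $\mathbb P(X=1)<\varepsilon$.*
3. *In Theorem 3.3, every local rule converges to $\delta_{X_*}$.*

Thus nearest-neighbor classification of Brownian paths can have limiting error above $99\%$ on a noiseless problem.

The missing energy can be restored by perturbing the query. Let $\xi$ be white noise on $H$, independent of everything else. Given the data, $(\langle\xi,Y_i\rangle)_{i\le n}$ is a centered Gaussian vector whose covariance is the Gram matrix of the $Y_i$.

**Theorem 3.6 (One head for all laws).** *Let $\mu$ be any Borel probability measure on $D\times H$, and let $(X,Y)\sim\mu$ be independent of the sample. Set $\beta=\log n$ and*

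$$
w_i\propto\exp\Big(-\tfrac\beta2\|Y-Y_i\|^2+\sqrt\beta\,\langle\xi,Y_i\rangle\Big),\qquad\sum_iw_i=1 .
$$

*Then $\mathbb E\big|\sum_iw_i\phi(X_i)-f_\phi(Y)\big|\to0$ for every bounded Borel $\phi$.*

This last result is elementary. It combines the Gaussian channel underlying stochastic localization [18, 19] with a truncation argument of Chatterjee and Diaconis [20].

## 4 Stability of regularized conditioning

Put $T^*f=\sup_{\beta>0}T_\beta|f|$ and $B^*f=\sup_{r>0}B_r|f|$. Suppose that two joint laws have marginal $\nu$, and let $f(y)$ be the total variation distance between their conditionals. Their regularized conditionals then differ by at most $T^*f(y)$ or $B^*f(y)$, at all tolerances simultaneously. The norms of $T^*$ and $B^*$ are therefore stability constants for conditioning.

Below, $c$ and $C$ are positive universal constants, and subscripts indicate dependence on parameters. Proofs are in Appendix C.

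### 4.1 The stability law

**Theorem 4.1 (Maximal inequalities).** *For $1<p<\infty$, the norms of both $T^*$ and $B^*$ on $L^p(\nu)$ lie between*

$$
c\,e^{cM/p}\qquad\text{and}\qquad e^{C_pM}.
$$

*In particular, each operator is bounded if and only if $M<\infty$.*

### 4.2 Complex temperatures

Let $y_i$ be the coordinates of $y$ in the eigenbasis, and let $z_i=y_i/\sqrt{\lambda_i}$. Expand $f=\sum_\alpha f_\alpha h_\alpha$ in the orthonormal Hermite polynomials of $(z_i)$. Define an Ornstein–Uhlenbeck semigroup by

$$
P_th_\alpha=e^{-t\omega_\alpha}h_\alpha,\qquad\omega_\alpha=\sum_i\alpha_i/\lambda_i .
$$

Formula (2) also defines $T_\zeta$ for complex $\zeta$ with $\operatorname{Re}\zeta>0$. The next lemma says that $T_\zeta$ differs from the semigroup mainly at frequencies $\omega_\alpha\approx|\zeta|$.

**Lemma 4.2 (Complex softmax).** *Suppose that $M<\infty$. Put $\varphi(t)=\min(t,1/t)^{1/2}$, with $\varphi(0)=0$.*

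*(a) If $1<p\le2$ and $|\arg\zeta|\le\vartheta_p:=\min\{\pi/4,\arccos(2/p-1)\}$, then $\|T_\zeta f\|_p\le e^{CM}\|f\|_p$.*

*(b) If $|\arg\zeta|\le\pi/4$ and $\beta/4\le|\zeta|\le4\beta$, then*

$$
\|T_\zeta f-P_{1/\beta}f\|_2^2\le e^{CM}\sum_\alpha\varphi(\omega_\alpha/\beta)|f_\alpha|^2 .
$$

Comparing a ball directly with a real Gaussian kernel loses a factor that grows with the number of resolved modes. Complex temperatures remove this loss. Match temperatures to radii through

$$
R(\beta,y)^2=\sum_i\Big(\frac{\lambda_i}{1+\beta\lambda_i}+\frac{y_i^2}{(1+\beta\lambda_i)^2}\Big).
$$

This is the mean squared distance from $y$ under the weights in (2). It decreases continuously to zero as $\beta$ runs from $0$ to $\infty$.

**Lemma 4.3 (From softmax to balls).** *Let $\nu$ be any Gaussian measure as in Section 2, and let $0<\tau\le1$. There are Markov operators $\widetilde B_\beta$, $\beta>0$, with the following properties for all $y\in H$ and $f\in L^1(\nu)$. Put $r=R(\beta,y)$.*

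*(a) If $f\ge0$, then $B_rf(y)\le C_\tau\widetilde B_\beta f(y)$.*

*(b) The function $\widetilde B_\beta f(y)$ is continuous in $(\beta,y)$, and for every $t\in\mathbb C$,*

$$
|\widetilde B_\beta f(y)-t|\le C_\tau\sup_{|\theta|\le\tau}|T_{\beta(1+\mathrm i\theta)}f(y)-t| .
$$

*(c) If $f\ge0$ depends only on the coordinates in a finite set $I$, then*

$$
B_rf(y)\le C\Big(1+|I|+\sum_{i\in I}z_i^2\Big)^{1/2}T_\beta f(y).
$$

*(d) We have $\nu(\mathsf B(y,R(0,y)))\ge c$.*

### 4.3 Crowded octaves

The lower bound in Theorem 4.1, and Theorem 3.2, come from the following quantitative form of the energy loss.

**Lemma 4.4 (Neighbors are atypical).** *For every $j$ with $M_j\ge1$, there are an open set $A_j$ and a Borel set $E_j$ with $\nu(A_j)+\nu(E_j^c)\le Ce^{-cM_j}$ such that*

$$
\min\big\{T_\beta\mathbf 1_{A_j}(y),\ B_{R(\beta,y)}\mathbf 1_{A_j}(y)\big\}\ge1-Ce^{-cM_j}
$$

*for all $y\in E_j$ and $\beta\in[2^{j-1},2^{j+1}]$. Moreover, the radius $r_j=\|R(2^j,\cdot)\|_2$ lies in $[R(2^{j+1},y),R(2^{j-1},y)]$ for all $y$ outside a set of measure at most $72/M_j$.*

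## 5 Discussion

For Gaussian observations, the validity of conditioning by proximity is decided by the number of modes that share a scale. Infinitely many modes cause no difficulty when that number is bounded. Polynomial spectral decay, however fast, is insufficient.

The negative results have a definite scope. A conditional kernel that is weakly continuous in $y$ is always recovered, so the failure concerns discontinuous statistics such as quadratic variation. The results apply to rules based on a fixed Hilbert distance, and they do not assert that every trained transformer fails.

**Open questions** that remain are the following.

1. *The endpoint.* Does $M<\infty$ imply almost everywhere differentiation in $L^1(\nu)$?
2. *Other norms.* What replaces $M$ in a Banach space, for instance under the supremum norm?
3. *Other marginals.* Is there a comparable criterion for Besov priors or general log-concave measures?

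---

# Technical Appendices

## A Notation

### A.1 Gaussian identities

Norms $\|\cdot\|_p$ refer to $L^p(\nu)$, and $\gamma$ is the standard Gaussian measure on $\mathbb R$. An interval $(t,2t]$ contains at most $2M$ eigenvalues. Summing two geometric series gives

$$
\sum_i\min\{t\lambda_i,(t\lambda_i)^{-1}\}\le8M\qquad(t>0). \tag{3}
$$

For $\operatorname{Re}\zeta>0$, put

$$
u_i=\zeta\lambda_i,\qquad a_i=\frac{u_i}{1+u_i},\qquad b_i=a_i(1-a_i).
$$

We omit the index when considering one coordinate. Completing the square yields

$$
\int e^{-u(z-z')^2/2+wz'}\gamma(dz')=(1+u)^{-1/2}e^{-az^2/2+azw+(1-a)w^2/2}. \tag{4}
$$

The denominator of $T_\zeta$ is therefore

$$
\prod_i(1+u_i)^{-1/2}e^{-a_iz_i^2/2}. \tag{5}
$$

This is nonzero because $\sum|u_i|<\infty$ and $\sum|a_i|z_i^2\le|\zeta|\|y\|^2$. Hence $T_\zeta f(y)$ is holomorphic in $\zeta$, and for fixed $(\zeta,y)$ it is continuous in $f\in L^1(\nu)$.

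For real $\zeta=\beta$ we have $T_\beta f(y)=\mathbb Ef(Y')$, where $Y'$ has standardized coordinates

$$
z_i'=a_iz_i+\sqrt{1-a_i}\,G_i \tag{6}
$$

and the $G_i$ are independent standard Gaussians. In particular, $\mathbb E\|y-Y'\|^2=R(\beta,y)^2$.

### A.2 Results from analysis

In addition to standard interpolation and Gaussian inequalities, we use three results.

**(F1)** [9, Chs. III–IV] For a symmetric Markov semigroup $(P_t)$ and $1<p<\infty$, both $\sup_t|P_tf|$ and $\big(\int_0^\infty t|\partial_tP_tf|^2dt\big)^{1/2}$ have $L^p$ norm at most $C_p\|f\|_p$.

**(F2)** [21] Convolution with $(w/2\pi)^{1/2}e^{-wz^2/2}$ is a contraction on $L^p(\mathbb R)$ when $\operatorname{Re}w>0$ and $|\arg w|\le\arccos|1-2/p|$.

**(F3)** (de Bruijn; [22, Thm. 4.12.9]) Let $U\ge0$ be a random variable, and let $0<\alpha<1$ and $K>0$. If $-\log\mathbb Ee^{-\beta U}\sim K\beta^\alpha$ as $\beta\to\infty$, then, as $t\to0$,

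$$
-\log\mathbb P(U\le t)\sim(1-\alpha)K^{1/(1-\alpha)}(\alpha/t)^{\alpha/(1-\alpha)} .
$$

## B Proofs for Section 3: Main results

### B.1 Proofs for Subsection 3.1: The spectral criterion

*Proof of Theorem 3.1.* Suppose that $M<\infty$ and $1<p<\infty$. If $f_0$ is bounded and continuous, then $B_rf_0\to f_0$ everywhere. Also $T_\beta f_0\to f_0$ everywhere, since $R(\beta,y)\to0$. For $f\in L^p(\nu)$,

$$
\limsup_{r\to0}|B_rf-f|\le B^*(f-f_0)+|f-f_0| .
$$

By Theorem 4.1 and the density of bounded continuous functions, the right side can be made arbitrarily small in $L^p$. This proves statement 4, and the same argument gives $T_\beta f\to f$ almost everywhere.

If $Y\sim g\nu$ with $g\in L^p(\nu)$, then

$$
\int\phi\,d\Psi_\beta(\mu,y)=\frac{T_\beta(gf_\phi)(y)}{T_\beta g(y)}\longrightarrow f_\phi(y)
$$

almost everywhere on $\{g>0\}$, and likewise for $\Phi_r$. Taking $\phi$ in a countable convergence-determining family proves statements 2 and 3 and the final assertion. Statement 4 implies statement 5.

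If $M=\infty$, take $A$ from Theorem 3.2 with $\varepsilon=1/2$ and set $X=\mathbf 1_A(Y)$. Then statements 2–5 all fail. ∎

### B.2 Proofs for Subsection 3.2: Incorrect limits

*Proof of Theorem 3.2.* Every $M_j$ is finite, and $M_j=0$ for sufficiently negative $j$. We can therefore choose $j_l\to\infty$ with $M_{j_l}\ge l^2$. Let $A=\bigcup_{l\ge l_0}A_{j_l}$, with the sets of Lemma 4.4 and $l_0$ large enough that $\nu(A)<\varepsilon$.

By Borel–Cantelli, almost every $y$ avoids both exceptional sets in that lemma for all large $l$. The temperatures $2^{j_l}$ and the radii $\|R(2^{j_l},\cdot)\|_2$ thus give the stated limits. These radii tend to zero by dominated convergence.

If $M_j/\log j\to\infty$, then $\sum_{j\ge1}e^{-cM_j}<\infty$. Take $A=\bigcup_{j\ge j_0}A_j$ with $j_0$ large. Almost every $y$ belongs to $E_j$ for all large $j$. For such $y$, both $T_\beta\mathbf 1_A(y)$ and $B_{R(\beta,y)}\mathbf 1_A(y)$ tend to one as $\beta\to\infty$. Since $R(\beta,y)$ decreases continuously to zero, this covers all small radii. ∎

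*Proof of Theorem 3.3.* Rescale so that $\lambda_i\sim i^{-s}$. Fix $X=x$ and write $y_i=\sqrt{x\lambda_i}\,\xi_i$. Almost surely $n^{-1}\sum_{i\le n}\xi_i^2\to1$. Thus $y$ determines $x$, and $\kappa_\mu(y)=\delta_x$.

Let $Z_\beta(v)=\int e^{-\beta\|y-\sqrt v\,w\|^2/2}\nu(dw)$. By (5),

$$
-2\log Z_\beta(v)=\sum_i\log(1+\beta v\lambda_i)+\frac xv\sum_i\frac{\beta v\lambda_i}{1+\beta v\lambda_i}\,\xi_i^2 .
$$

The weights in the second sum are nonincreasing in $i$ and bounded by one, and their total tends to infinity. Summation by parts therefore allows us to replace $\xi_i^2$ by $1$ asymptotically.

Put $J=\int_0^\infty(1+t^s)^{-1}dt$. Integration by parts gives $\int_0^\infty\log(1+t^{-s})\,dt=sJ$. Comparing the sums with integrals, we obtain

$$
-2\beta^{-1/s}\log Z_\beta(v)\longrightarrow\Lambda(v):=J\big(sv^{1/s}+xv^{1/s-1}\big).
$$

Each of the two terms is monotone in $v$ and has a continuous limit, so the convergence is uniform on $[x_0,x_1]$. Since

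$$
\Lambda'(v)=Jv^{1/s-2}\big(v-(1-1/s)x\big),
$$

the unique minimizer on this interval is $x_*=\max\{x_0,(1-1/s)x\}$.

For every nonempty relatively open $F\subset[x_0,x_1]$, uniform convergence and the support assumption give

$$
-\log\int_{F\times H}e^{-\beta\|y-y'\|^2/2}\,\mu(dv,dy')\sim\tfrac12\beta^{1/s}\inf_F\Lambda .
$$

Apply (F3) to $\|y-y'\|^2/2$ under the normalized restriction of $\mu$ to $F\times H$. This gives

$$
-\log\mu\big(F\times\mathsf B(y,r)\big)\sim C_s\big(\inf_F\Lambda\big)^{s/(s-1)}r^{-2/(s-1)} .
$$

The infimum over $F=\{v\in[x_0,x_1]:|v-x_*|>\delta\}$, when this set is nonempty, is strictly larger than the infimum over the whole interval. Hence both regularized conditionals give $F$ vanishing mass. ∎

### B.3 Proofs for Subsection 3.3: Conditioning from samples

*Proof of Corollary 3.5.* In all three cases the marginal $\mu_Y$ has full support and gives zero mass to points and spheres. Fix $y$ and define the nonincreasing function $k_n(t)=n\,\mathbb Ew^{(n)}(t;d_2,\dots,d_n)$. By symmetry, for bounded Borel $F$,

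$$
\mathbb E\sum_iw_iF(X_i,Y_i)=\int F(x',y')\,k_n(\|y-y'\|)\,\mu(dx',dy') .
$$

The layer-cake decomposition of $k_n$ rewrites this as

$$
\int_{(0,\infty]}\mathbb E\big[F(X,Y)\mid Y\in\mathsf B(y,r)\big]\,\pi_n(dr), \tag{7}
$$

where $\pi_n$ does not depend on $F$. Taking $F=1$ shows that $\pi_n$ is a probability measure.

Given $\delta>0$, choose $\delta'>0$ with $\mu_Y(\mathsf B(y,\delta'))\le\frac12\mu_Y(\mathsf B(y,\delta))$. Then

$$
\pi_n((\delta,\infty])\le2\,\mathbb E\sum_iw_i\mathbf 1\{d_i>\delta'\}\longrightarrow0 .
$$

Thus (7) converges to the limit of the ball averages whenever that limit exists. In parts 2 and 3, the expected mass of $\widehat\kappa_n(y)$ outside any neighborhood of the stated point consequently tends to zero. This proves those parts.

For part 1, apply Theorem 3.1 to $|f_\phi-t|$ for all rational $t$. For almost every $y$, it follows that $B_r|f_\phi-f_\phi(y)|(y)\to0$. By (7),

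$$
\mathbb E\sum_iw_i|f_\phi(Y_i)-f_\phi(y)|\to0 .
$$

Conditioning on the $Y_i$ also gives

$$
\mathbb E\Big(\sum_iw_i\big(\phi(X_i)-f_\phi(Y_i)\big)\Big)^2\le\|\phi\|_\infty^2\,\mathbb E\max_iw_i\to0 .
$$

A countable convergence-determining family of functions $\phi$ completes the proof. ∎

*Proof of Theorem 3.6.* Assume that $|\phi|\le1$. In any orthonormal basis, realize $\xi$ as a sequence of independent standard Gaussians, and put $\Theta=\sqrt\beta\,Y+\xi$. By the Cameron–Martin and Bayes formulas, the law of $(X,Y)$ given $\Theta$ has a density $\ell(y')$ with respect to $\mu$, where

$$
\ell(y')\propto\exp\big(\sqrt\beta\,\langle\Theta,y'\rangle-\beta\|y'\|^2/2\big).
$$

Thus $\sum_iw_i\phi(X_i)=J_n(\phi)/J_n(1)$, with $J_n(\phi)=n^{-1}\sum_i\ell(Y_i)\phi(X_i)$.

Split each summand according to whether $\ell(Y_i)\le\sqrt n$. Given $\Theta$, the truncated average has variance at most $n^{-1/2}$. Also $\mathbb E\int\ell\,\mathbf 1\{\ell>\sqrt n\}\,d\mu=\mathbb P(\ell(Y)>\sqrt n)$. Therefore

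$$
\mathbb E\big|J_n(\phi)-\mathbb E[\phi(X)\mid\Theta]\big|\le n^{-1/4}+2\,\mathbb P\big(\ell(Y)>e^{\beta/2}\big). \tag{8}
$$

The ball $\mathsf B(Y,1/2)$ almost surely has positive $\mu_Y$-measure. Let $\bar y$ be its barycenter under $\mu_Y$. Restricting the normalizing integral to this ball and applying Jensen's inequality gives

$$
\log\ell(Y)\le-\log\mu_Y(\mathsf B(Y,1/2))+\beta/8+\sqrt\beta\,\langle\xi,Y-\bar y\rangle .
$$

Given $Y$, the last inner product is Gaussian with variance at most $1/4$. Hence the right side of (8) tends to zero. In particular, $J_n(1)\to1$ in probability.

Finally, $\mathbb E[\phi(X)\mid\Theta]=\mathbb E[f_\phi(Y)\mid\Theta]$. Its $L^2$ distance from $f_\phi(Y)$ is at most that of $f_0(\Theta/\sqrt\beta)$, for any bounded Lipschitz function $f_0$ of finitely many coordinates. Such functions are dense in $L^2(\mu_Y)$, and $f_0(\Theta/\sqrt\beta)\to f_0(Y)$. The distance therefore tends to zero. This proves convergence in probability, and boundedness gives convergence in mean. ∎

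## C Proofs for Section 4: Stability of regularized conditioning

### C.1 Proofs for Subsection 4.1: The stability law

*Proof of Theorem 4.1.* When $M_j$ exceeds a universal constant, Lemma 4.4 shows that both maximal functions of $\mathbf 1_{A_j}$ are at least $1/2$ on a set of measure at least $1/2$. Since $\|\mathbf 1_{A_j}\|_p\le Ce^{-cM_j/p}$, and both operator norms are at least one, the lower bound follows.

For the upper bound, interpolation with $L^\infty$ reduces us to $1<p<2$. Fix $p_0=(1+p)/2$, and use Lemma 4.3 with $\tau=\tan(\vartheta_{p_0}/2)$.

**Step 1: Linearization.** By Lemma 4.3(a) and (d),

$$
B^*f\le C_p\sup_\beta\widetilde B_\beta|f|+C\|f\|_1 .
$$

Fix a finite nonempty set of integers $j$ and measurable functions $\beta_j:H\to[2^j,2^{j+1}]$. Define $U_jf(y)$ to be either $T_{\beta_j(y)}f(y)$ or $\widetilde B_{\beta_j(y)}f(y)$. These operators are positive, linear, and preserve constants.

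Let $N\ge1$ be the $L^p$ norm of $f\mapsto\max_j|U_jf|$. By continuity in $\beta$ and monotone convergence, it suffices to prove $N\le e^{C_pM}$ for all these choices. Put $W_j=U_j-P_{2^{-j}}$.

**Step 2: Estimates at one scale.** Lemma 4.3(b) bounds $|W_jf(y)|$ by $C_p$ times the supremum of $|T_\zeta f(y)-P_{2^{-j}}f(y)|$ over

$$
\{\beta(1+\mathrm i\theta):2^j\le\beta\le2^{j+1},\ |\theta|\le\tau\}.
$$

This is a compact subset of $\Omega_j=\{|\arg\zeta|<\vartheta_{p_0},\ 2^{j-1}<|\zeta|<2^{j+2}\}$, and both sets scale by $2^j$. The sub-mean-value inequality for holomorphic functions gives, for $t\in\{p_0,2\}$,

$$
|W_jf(y)|^t\le\frac{C_p}{|\Omega_j|}\int_{\Omega_j}|T_\zeta f(y)-P_{2^{-j}}f(y)|^t\,d^2\zeta .
$$

Integrate in $y$ and apply Lemma 4.2. With $K=e^{C_pM}$, we obtain

$$
\|W_jf\|_{p_0}\le K\|f\|_{p_0},\qquad\|W_jf\|_2^2\le K^2\sum_\alpha\varphi(2^{-j}\omega_\alpha)|f_\alpha|^2 . \tag{9}
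$$

Each $U_j$ is thus bounded on $L^{p_0}$ and on $L^\infty$, so $N<\infty$.

**Step 3: A vector-valued bound.** By (9), the map $(g_j)\mapsto(W_jg_j)$ has norm at most $K$ on $L^{p_0}(\ell^{p_0})$. By positivity and (F1), its norm on $L^p(\ell^\infty)$ is at most $N+C_p$. Interpolate with weight $1-p_0/2<1/2$ on the second space. For some $q\in(p_0,p)$ depending only on $p$, its norm on $L^q(\ell^2)$ is at most $C_pK\sqrt N$.

**Step 4: Summation over frequencies.** Let $\Delta_j=P_{2^{-j-1}}-P_{2^{-j}}$. Cauchy–Schwarz and (F1) give

$$
\Big\|\Big(\sum_j|\Delta_jf|^2\Big)^{1/2}\Big\|_q\le C_p\|f\|_q .
$$

For $l\in\mathbb Z$, the map $f\mapsto(W_j\Delta_{j+l}f)_j$ therefore has norm at most $C_pK\sqrt N$ from $L^q$ to $L^q(\ell^2)$.

Next, $|e^{-t/2}-e^{-t}|\le C\varphi(t)^2$ and $\varphi(2^lt)\le2^{-|l|/2}/\varphi(t)$ for $t>0$. By (9),

$$
\sum_j\|W_j\Delta_{j+l}f\|_2^2\le CK^22^{-|l|/2}\sum_\alpha|f_\alpha|^2\sum_j\varphi(2^{-j-l}\omega_\alpha)^3\le CK^22^{-|l|/2}\|f\|_2^2 .
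$$

Since $q<p<2$, interpolation gives

$$
\big\|\max_j|W_j\Delta_{j+l}f|\big\|_p\le C_pK\sqrt N\,2^{-c_p|l|}\|f\|_p .
$$

For $f\in L^2$ we have $f-\int f\,d\nu=\sum_l\Delta_{j+l}f$ in $L^2$, and $W_j$ annihilates constants. Sum over $l$, use (F1), and extend to $L^p$ by density. The result is

$$
N\le C_p+C_pK\sqrt N .
$$

Since $N$ is finite and $M\ge1$, this implies $N\le e^{C_pM}$. ∎

### C.2 Proofs for Subsection 4.2: Complex temperatures

*Proof of Lemma 4.2.* By Fatou's lemma and the continuity noted after (5), it suffices to treat functions of finitely many coordinates in (a), and polynomials in (b). On these functions, $T_\zeta$ is a finite tensor product of one-dimensional operators.

**(a)** By (3) and Fubini's theorem, it suffices to bound each factor by $\exp(C\min\{|u|,1/|u|\})$.

The kernel of one factor with respect to $\gamma$ is $(1+u)^{1/2}e^{az^2/2-u(z-z')^2/2}$. Its modulus is at most $(1+|u|)^{1/2}e^{|u|z^2/2}$. For $|u|\le1/4$, the operator norm is consequently at most

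$$
(1+|u|)^{1/2}(1-p|u|)^{-1/(2p)}\le e^{C|u|}.
$$

For $|u|>1/4$, conjugate to $L^p(\mathbb R)$ by multiplication with $e^{-z^2/(2p)}$. Put $q=1-1/p\le1/2$, $t=\operatorname{Re}u$, and $\eta=t/(t+q)$. The kernel becomes

$$
\Big(\frac{1+u}{2\pi}\Big)^{1/2}\exp\Big(-\frac12\Big[\frac u\eta(z'-\eta z)^2+A'z'^2+Az^2\Big]\Big),
$$

where $A'=u+q-u/\eta$ and $A=u-q+(1+u)^{-1}-u\eta$. We have $\operatorname{Re}A'=0$. Since $|\arg(1+u)|\le\pi/4$,

$$
\operatorname{Re}A=\operatorname{Re}\frac1{1+u}-\frac{q^2}{t+q}\ge\frac1{2(1+t)}-\frac q{1+t}\ge0 .
$$

Up to the scalar $((1+u)\eta/u)^{1/2}$, the operator is thus a composition of two multipliers of modulus at most one, a dilation by $\eta$, and the convolution in (F2) with $w=u/\eta$. Its norm is at most

$$
|1+1/u|^{1/2}\eta^{1/2-1/p}\le e^{2/|u|}.
$$

This proves (a).

**(b) Step 1: One coordinate.** For arbitrary $a,b\in\mathbb C$, define operators on polynomials by

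$$
\Gamma(a)h_n=a^nh_n,\qquad S(a,b)=\Gamma(a)e^{-b\partial^2/2}.
$$

On the generating function $\mathcal E_w(z)=e^{wz-w^2/2}=\sum_nw^nh_n(z)/\sqrt{n!}$, the action is $S(a,b)\mathcal E_w=e^{-bw^2/2}\mathcal E_{aw}$. In particular, $S(a,b)\Gamma(\rho)=S(a\rho,b\rho^2)$. By (4), the $i$th factor of $T_\zeta$ is $S(a_i,b_i)$.

The monomials $w^n/\sqrt{n!}$ form an orthonormal basis of the Bargmann space, whose squared norm is $\pi^{-1}\int_{\mathbb C}|F|^2e^{-|w|^2}d^2w$. In this basis, the transpose of the matrix of $S(a,b)$ acts as

$$
F(w)\longmapsto e^{-bw^2/2}F(aw).
$$

If $a\ne0$ and $|a|^2+|b|<1$, it follows that

$$
\|S(a,b)\|_{L^2\to L^2}\le\min\Big\{|a|^{-1},\ \big((1-|a|^2)^2-|b|^2\big)^{-1/4}\Big\}. \tag{10}
$$

For the first bound, use $e^{-\operatorname{Re}(bw^2)-|w|^2}\le e^{-|aw|^2}$ and change variables. For the second, use $|F(aw)|^2\le\|F\|^2e^{|aw|^2}$ and evaluate the Gaussian integral.

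**Step 2: Smoothing.** Return to $a=u/(1+u)$ and $b=a(1-a)$. Put $\rho=(1+1/(3|u|))^{1/4}$. In the sector $|\arg u|\le\pi/4$,

$$
|1+u|^2\ge1+\sqrt2|u|+|u|^2\ge(1+|u|)(|u|+1/3).
$$

Hence $|a|^2+|b|\le\rho^{-4}$, and (10) applies to $S(a\rho,tb\rho^2)$ for every $0\le t\le1$.

For $|u|\ge1/10$, its norm is at most $1+1/|u|$. For $|u|\le1/10$, we have $|a\rho|^2\le|u|$ and $|b\rho^2|^2\le\rho^{-4}\le3|u|$, so its norm is at most $(1-5|u|)^{-1/4}$. By (3), the product of these norms over all coordinates is at most $e^{CM}$.

Write $S_t=\bigotimes_iS(a_i,tb_i)$, so that $S_1=T_\zeta$. Since $\prod_i\rho_i^{4\alpha_i}\ge1+\omega_\alpha/(3|\zeta|)$, we conclude that

$$
\|S_tf\|_2^2\le e^{CM}\sum_\alpha\Big(1+\frac{\omega_\alpha}{3|\zeta|}\Big)^{-1/2}|f_\alpha|^2 . \tag{11}
$$

This proves (b) when $f$ involves only frequencies $\omega_\alpha>|\zeta|$. Indeed, both the multiplier in (11) and $e^{-2\omega_\alpha/\beta}$ are then at most $C\varphi(\omega_\alpha/\beta)$.

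**Step 3: Low frequencies.** Suppose that $f$ involves only frequencies $\omega_\alpha\le|\zeta|$. With $Q=\sum_ib_i\partial_{z_i}^2$,

$$
T_\zeta f-S_0f=-\frac12\int_0^1S_tQf\,dt,\qquad(Qf)_\alpha=\sum_ib_i\sqrt{(\alpha_i+1)(\alpha_i+2)}\,f_{\alpha+2\mathbf e_i}.
$$

We have $|b_i|\le\min\{|u_i|,1/|u_i|\}$. If $(Qf)_\alpha\ne0$, then $\omega_\alpha\le|\zeta|$, so (3) gives $\sum_i|b_i|(\alpha_i+1)\le1+8M$. By Cauchy–Schwarz,

$$
\|Qf\|_2^2\le(1+8M)\sum_{\alpha,i}|b_i|(\alpha_i+2)|f_{\alpha+2\mathbf e_i}|^2\le(1+8M)\sum_\alpha\frac{\omega_\alpha}{|\zeta|}|f_\alpha|^2 .
$$

Together with (11), this gives the required bound for $T_\zeta f-S_0f$.

Finally, $S_0h_\alpha=\big(\prod_ia_i^{\alpha_i}\big)h_\alpha$. Since $|a_i|\le1$ and $|1-a_i|\le1/|u_i|$,

$$
\Big|\prod_ia_i^{\alpha_i}-e^{-\omega_\alpha/\beta}\Big|\le\frac{\omega_\alpha}{|\zeta|}+\frac{\omega_\alpha}\beta .
$$

This bounds $S_0f-P_{1/\beta}f$ as required. Splitting a general polynomial into its low and high frequencies proves (b). ∎

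For Lemma 4.3 we need a local limit estimate that is uniform over Gaussian quadratic forms.

**Lemma C.1 (Quadratic forms).** *Let $V=\sum_i\big(\frac12a_i(G_i^2-1)+g_iG_i\big)$, where $0\le a_i\le1$, the $g_i$ are real, and $\sigma^2=\sum_i(a_i^2/2+g_i^2)<\infty$. Then*

$$
\int_{-1}^1|\mathbb Ee^{\mathrm i\theta V}|\,d\theta\le\frac C{1+\sigma},\qquad\mathbb P(V\le0)\ge c,\qquad\mathbb E\big[e^V\mathbf 1\{V\le0\}\big]\ge\frac c{1+\sigma}.
$$

*Proof.* We may assume that $\sigma>0$. Gaussian integration gives

$$
\log\mathbb Ee^{\mathrm i\theta V}=-\frac12\sum_i\Big(\log(1-\mathrm i\theta a_i)+\mathrm i\theta a_i+\frac{\theta^2g_i^2}{1-\mathrm i\theta a_i}\Big).
$$

For $|\theta|\le1$, its real part is at most $-\theta^2\sigma^2/4$. This proves the first assertion. For $|\theta|\le1/2$, it equals $-\theta^2\sigma^2/2+O(|\theta|^3\sigma^2)$, with a universal constant.

Hypercontractivity gives $\mathbb EV^4\le81\sigma^4$, so $\mathbb E|V|\ge\sigma/9$ by Hölder's inequality. Since $V$ is centered, Cauchy–Schwarz yields $\mathbb P(V\le0)\ge1/324$.

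For the last assertion, set

$$
\chi(t)=\Big(\frac{\sin(t/8)}{t/8}\Big)^4\Big(1-\frac{t^2}{L^2}\Big),
$$

with a universal $L$ large enough that $\int\chi>0$. This function is integrable and satisfies $\chi\le\mathbf 1_{[-L,L]}$. Its Fourier transform is continuous and supported in $[-1/2,1/2]$. Fourier inversion gives

$$
\sigma\,\mathbb E\chi(V+L)=\frac1{2\pi}\int\widehat\chi(t/\sigma)\,e^{\mathrm itL/\sigma}\,\mathbb Ee^{\mathrm itV/\sigma}\,dt .
$$

By the preceding estimates and dominated convergence, this tends to $(2\pi)^{-1/2}\int\chi$ along every sequence of such variables with $\sigma\to\infty$. Hence $\mathbb P(-2L\le V\le0)\ge c/\sigma$ whenever $\sigma$ exceeds a universal $\sigma_0$.

For $\sigma\le\sigma_0$, Chebyshev's inequality gives $\mathbb P(-30\sigma_0\le V\le0)\ge1/324-1/900$. The two cases prove the last assertion. ∎

*Proof of Lemma 4.3.* Take $Y'$ as in (6), and put $V=\frac\beta2(\|y-Y'\|^2-r^2)$. Since $r=R(\beta,y)$, this variable has the form in Lemma C.1, with $g_i=-a_i\sqrt{1-a_i}\,z_i$. Undoing the exponential tilt gives

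$$
B_rf(y)=\frac{\mathbb E[f(Y')e^V\mathbf 1\{V\le0\}]}{\mathbb E[e^V\mathbf 1\{V\le0\}]}. \tag{12}
$$

Let $k$ be a Fejér probability density with Fourier support in $[-\tau,\tau]$. Then

$$
(k*e^{-|\cdot|})(t)\ge e^{-|t|}\int k(v)e^{-|v|}\,dv .
$$

A constant multiple $\psi$ of this convolution therefore satisfies

$$
e^{-|t|}\le\psi(t)=\int_{-\tau}^\tau m(\theta)e^{-\mathrm i\theta t}\,d\theta,\qquad|m|\le C_\tau . \tag{13}
$$

Define $\widetilde B_\beta f(y)=\mathbb E[f(Y')\psi(V)]/\mathbb E\psi(V)$. Written as a ratio of integrals against $\nu$, it is continuous in $(\beta,y)$ by dominated convergence. Lemma C.1 gives

$$
\frac c{1+\sigma}\le\mathbb E[e^V\mathbf 1\{V\le0\}]\le\mathbb E\psi(V)\le\frac{C_\tau}{1+\sigma}. \tag{14}
$$

Part (a) follows from (12)–(14).

For (b), subtracting a constant from $f$ reduces us to $t=0$. By the definition of $T_\zeta$,

$$
\mathbb E[f(Y')e^{-\mathrm i\theta V}]=T_{\beta(1+\mathrm i\theta)}f(y)\;\mathbb Ee^{-\mathrm i\theta V}.
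$$

Integrate against $m$ and apply Lemma C.1 to obtain

$$
|\mathbb E[f(Y')\psi(V)]|\le\frac{C_\tau}{1+\sigma}\sup_{|\theta|\le\tau}|T_{\beta(1+\mathrm i\theta)}f(y)| .
$$

Division by $\mathbb E\psi(V)$, using (14), proves (b).

For (c), take $\tau=1$ and split $V=V_I+V'$ according to whether $i\in I$. The two parts are independent, with variances $\sigma_I^2$ and $\sigma'^2$. By (13) and Lemma C.1, $\sup_{t\in\mathbb R}\mathbb E\psi(t+V')\le C/(1+\sigma')$. Conditioning on the coordinates in $I$ in (12) gives

$$
B_rf(y)\le C\,\frac{1+\sigma}{1+\sigma'}\,T_\beta f(y)\le C(1+\sigma_I)\,T_\beta f(y).
$$

Since $\sigma_I^2\le|I|+\sum_{i\in I}z_i^2$, this proves (c).

For (d), let $Y\sim\nu$ and apply the second assertion of Lemma C.1 to $(\|y-Y\|^2-R(0,y)^2)/(2\lambda_1)$. ∎

### C.3 Proofs for Subsection 4.3: Crowded octaves

*Proof of Lemma 4.4.* Write $I=I_j$ and $m=M_j$. Define

$$
A_j=\Big\{\sum_{i\in I}z_i^2<0.9\,m\Big\},\qquad E_j=\Big\{\max_l\Big|\sum_{i\in I,\ i\le l}(z_i^2-1)\Big|\le0.01\,m\Big\}.
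$$

The Chernoff bound and Doob's maximal inequality give $\nu(A_j)+\nu(E_j^c)\le Ce^{-cm}$.

Let $y\in E_j$ and $\beta\in[2^{j-1},2^{j+1}]$. For $i\in I$ we have $1/4\le\beta\lambda_i\le2$, and hence $b_i\ge4/25$. The numbers $a_i^2\in[0,1]$ are nonincreasing in $i$. By (6) and summation by parts,

$$
\mathbb E\sum_{i\in I}z_i'^2=m-\sum_{i\in I}b_i+\sum_{i\in I}a_i^2(z_i^2-1)\le0.85\,m .
$$

The Euclidean norm of $(z_i')_{i\in I}$ is a $1$-Lipschitz function of the $G_i$. Gaussian concentration therefore gives $T_\beta\mathbf 1_{A_j^c}(y)\le e^{-cm}$. By Lemma 4.3(c),

$$
B_{R(\beta,y)}\mathbf 1_{A_j^c}(y)\le C\sqrt m\,e^{-cm}.
$$

Decreasing $c$ proves the first assertion.

Now set $\beta=2^j$ and $\Sigma=\sum_ia_i^2$. Since $a_i\ge1/3$ on $I$, we have $\Sigma\ge m/9$. Both parts of the sum defining $R^2$ decrease with $\beta$. Keeping only the change in the first part gives

$$
R(\beta/2,y)^2-R(\beta,y)^2\ge\frac\Sigma{2\beta},\qquad R(\beta,y)^2-R(2\beta,y)^2\ge\frac\Sigma{2\beta}.
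$$

For $Y\sim\nu$, the variable $R(\beta,Y)^2$ has mean $r_j^2$ and variance

$$
2\sum_i\frac{\lambda_i^2}{(1+\beta\lambda_i)^4}\le\frac{2\Sigma}{\beta^2}.
$$

By Chebyshev's inequality, $r_j$ lies outside $[R(2\beta,Y),R(\beta/2,Y)]$ with probability at most $8/\Sigma\le72/m$. ∎
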